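# Recovery from a union of subspaces by averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Hegde, Indyk, and Schmidt that constant-factor approximate projections suffice to recover a vector in a union of subspaces from noisy linear observations. The original proof first treats accurate projections and then boosts weak projections into accurate ones. We instead average a constant number of greedy steps, which treats all approximation ratios at once. The analysis consists of one inequality and one induction, and it uses the restricted isometry property only through its definition. It also proves more: every isometry constant below 1 is admissible, all constants are explicit, and the algorithm never has to construct a projector onto a sum of subspaces.

## 1 Introduction

Sparse vectors, group-sparse vectors, and low-rank matrices all form unions of subspaces, and each can be estimated from few linear observations by projected gradient descent. Often the expensive part of this method is the projection. Hegde, Indyk, and Schmidt [6] showed that, for every union of subspaces, the exact projection can be replaced by two approximate ones. A *head* projection keeps a constant fraction of the norm that the best subspace keeps. A *tail* projection discards at most a constant times the norm that the best subspace discards.

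Their proof has two stages. The first shows that the algorithm AS-IHT converges when the head projection is accurate enough. It derives operator norm bounds from the restricted isometry property (RIP), estimates the projected gradient from both sides, and converts these estimates into a bound on the part of the residual that the head subspace misses. The second stage covers arbitrary ratios. It combines two head subspaces into a better one, applies this construction recursively, and shows by a limit argument that the ratio tends to 1. This raises a question: can a weak head projection be used directly?

We show that it can. Measured in the space of observations, a step chosen by the head projection is as good as the step to the true vector, up to an additive loss in the *squared* error. Over $m$ steps, these losses contribute only order $\sqrt m$ to the norm, so averaging reduces them by a factor of $\sqrt m$. This observation leads to three results:

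1. A one-stage proof of the main theorem of [6], for arbitrary models and arbitrary approximation ratios. It needs no operator norm bounds, no estimate of the angle between the residual and the head subspace, and no boosted projection.

2. A stronger form of that theorem, with any RIP constant $\delta<1$ and an explicit RIP order.

3. A bound for AS-IHT itself, which is the case $m=1$ of the same algorithm. Its convergence rate is at least as good as that of [6] whenever the latter is below 1.

The averaging scheme and its induction come from the theory of relaxed greedy approximation [9, 1]; see Section 2.2.

**Outline of the paper.** Section 2 gives the definitions, the main theorem, and the relation to earlier work. Section 3 presents the algorithm and its formal guarantees. The complete proof of the main theorem is Appendix A.1. Appendix A.2, on which that proof does not depend, recovers the specific constants that [6] gives for AS-IHT.

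## 2 Our contributions

We work in the setting of [6]. Given $X\in\mathbb R^{n\times d}$ and

$$y = X\theta^*+e, \tag{1}$$

where the noise $e$ is arbitrary, we seek $\hat\theta$ with $\|\hat\theta-\theta^*\|\le C\|e\|$. All vector norms are Euclidean, and $P_U$ is the orthogonal projection onto a subspace $U$.

**Definition 1** (Subspace model). *A subspace model $\mathbb U$ is a nonempty family of linear subspaces of $\mathbb R^d$. We write $\mathcal M(\mathbb U)$ for their union.*

Put $\mathbb U\oplus\mathbb V=\{U+V : U\in\mathbb U,\ V\in\mathbb V\}$, and let $\oplus^k\mathbb U$ be the sum of $k$ copies of $\mathbb U$.

**Definition 2** (Subspace RIP). *The matrix $X$ has the $(\mathbb U,\delta)$-subspace RIP if $(1-\delta)\|\theta\|^2\le\|X\theta\|^2\le(1+\delta)\|\theta\|^2$ on $\mathcal M(\mathbb U)$.*

Every subspace contains $0$, so the RIP for a sum of models implies the RIP for each of its partial sums.

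**Definition 3** (Approximate tail projection). *Let $c_{\mathcal T}\ge0$. A $(c_{\mathcal T},\mathbb U,\mathbb U_{\mathcal T})$-approximate tail projection maps each $b\in\mathbb R^d$ to a vector $\mathcal T(b)=P_Ub$, with $U\in\mathbb U_{\mathcal T}$ depending on $b$, such that $\|b-\mathcal T(b)\|\le c_{\mathcal T}\|b-P_Vb\|$ for all $V\in\mathbb U$.*

**Definition 4** (Approximate head projection). *Let $0<c_{\mathcal H}\le1$. A $(c_{\mathcal H},\mathbb V,\mathbb U_{\mathcal H})$-approximate head projection maps each $b\in\mathbb R^d$ to a vector $\mathcal H(b)=P_Ub$, with $U\in\mathbb U_{\mathcal H}$ depending on $b$, such that $\|\mathcal H(b)\|\ge c_{\mathcal H}\|P_Vb\|$ for all $V\in\mathbb V$.*

The condition $c_{\mathcal H}\le1$ is automatic unless $\mathcal M(\mathbb V)=\{0\}$.

### 2.1 Recovery with arbitrary approximation ratios

The following is Theorem 5 of [6], with its requirement that $\delta$ be sufficiently small removed.

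**Theorem 5** (informal). *Fix any head and tail approximation ratios and any $\delta<1$. There are constants $c$ and $C$ such that, if $X$ has the $(\oplus^c\mathbb U,\delta)$-subspace RIP and $\theta^*\in\mathcal M(\mathbb U)$, one can compute $\hat\theta$ with $\|\hat\theta-\theta^*\|\le C\|e\|$ using $O(\log(\|\theta^*\|/\|e\|))$ applications of $X$, $X^T$, $\mathcal H$, and $\mathcal T$.*

As in [6], it is understood here that the two projections return vectors from sums of a constant number of copies of $\mathbb U$, and that $\mathcal H$ competes with $\mathbb U\oplus\mathbb U_{\mathcal T}$. The formal version is Corollary 7, which allows arbitrary output models.

### 2.2 Related work

The two-stage proof in [6] generalizes the one for structured sparsity in [5]. Giryes and Needell [4] use the same two kinds of projection for sparsity in a dictionary, under a joint condition on their ratios. We know of no earlier proof for general models and arbitrary ratios that avoids head boosting.

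The closest source for our method is the relaxed greedy algorithm of Jones [9], in the form studied by Barron, Cohen, Dahmen, and DeVore [1]. Our inner loop is their algorithm with relaxation $1-1/j$, with a head projection in place of the exact greedy choice. The induction in Appendix A.1 is the one that leads from (2.45) to (2.41) in [1], after rescaling. The same loop can be read as error feedback for compressed gradients [13]. What we add is Lemma 9, which supplies the one-step inequality for a weak head projection under the RIP, and the observation that this inequality replaces both stages of [6]. No result from these papers is assumed.

Several other ingredients have precedents. Measuring progress in the space of observations is familiar from [2, 7]. Zhou and Sun [14] use head projections within the Frank–Wolfe method and obtain sublinear convergence over an enlarged convex set. Ding, Zhang, and Chen [3] combine averaging with low-rank projections. Finally, trading a larger model for a weaker conditioning assumption is well known for sparse vectors [11, 8] and low-rank matrices [12].

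## 3 An algorithm for recovery by averaging

Algorithm 1 takes $m$ head steps, averages them, and then applies the tail projection. For $m=1$, its update is $\hat\theta^{i+1}=\mathcal T\big(\hat\theta^i+\mathcal H(X^T(y-X\hat\theta^i))\big)$, which is exactly AS-IHT.

---

**Algorithm 1** Averaged AS-IHT, with input $(y,X,m,t)$

1. $\hat\theta^0\leftarrow0$
2. **for** $i\leftarrow0,\dots,t-1$ **do**
3. $\qquad w\leftarrow y-X\hat\theta^i$, $\quad s_0\leftarrow0$
4. $\qquad$ **for** $j\leftarrow1,\dots,m$ **do**
5. $\qquad\qquad s_j\leftarrow s_{j-1}+\mathcal H\big(X^T(jw-Xs_{j-1})\big)$
6. $\qquad\hat\theta^{i+1}\leftarrow\mathcal T(\hat\theta^i+s_m/m)$
7. **return** $\hat\theta^t$

---

The moving target $jw$ is what keeps the analysis short. With a fixed target, the ideal second step would be $\theta^*-\hat\theta^i-s_1$, which need not lie in the model against which $\mathcal H$ competes. Adding a fresh copy of $w$ in each round lets us compare every step with the same vector $\theta^*-\hat\theta^i$, which does lie in that model.

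**Theorem 6.** *Let $m\ge1$ be an integer, let $0\le\delta<1$, and suppose that:*

- *Equation (1) holds with $\theta^*\in\mathcal M(\mathbb U)$;*
- *the tail projection $\mathcal T$ has parameters $(c_{\mathcal T},\mathbb U,\mathbb U_{\mathcal T})$;*
- *the head projection $\mathcal H$ has parameters $(c_{\mathcal H},\mathbb U\oplus\mathbb U_{\mathcal T},\mathbb U_{\mathcal H})$;*
- *$X$ has the $\big(\mathbb U\oplus\mathbb U_{\mathcal T}\oplus(\oplus^m\mathbb U_{\mathcal H}),\delta\big)$-subspace RIP.*

*Then the residuals $r^i=\theta^*-\hat\theta^i$ of Algorithm 1 satisfy*

$$\|r^{i+1}\|\le\alpha_m\|r^i\|+\beta\|e\|,$$

*where*

$$q=c_{\mathcal H}(1-\delta),\qquad \alpha_m=(1+c_{\mathcal T})\sqrt{\frac{1+\delta}{1-\delta}\cdot\frac{q^{-2}-1}{m}},\qquad \beta=\frac{2(1+c_{\mathcal T})}{\sqrt{1-\delta}}.$$

Since $\alpha_m$ tends to zero as $m$ grows, no condition on the approximation ratios is needed.

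**Corollary 7.** *Suppose that the hypotheses of Theorem 6 hold with*

$$m=\left\lceil\frac{4(1+c_{\mathcal T})^2(1+\delta)}{c_{\mathcal H}^2(1-\delta)^3}\right\rceil.$$

*Then $\|\theta^*-\hat\theta^t\|\le2^{-t}\|\theta^*\|+2\beta\|e\|$ for all $t\ge0$. In particular, if $e\ne0$ and $t\ge\log_2(\|\theta^*\|/\|e\|)$, then*

$$\|\theta^*-\hat\theta^t\|\le(1+2\beta)\|e\|.$$

*The algorithm applies each of $X$, $X^T$, and $\mathcal H$ at most $mt$ times, and applies $\mathcal T$ exactly $t$ times.*

For $\mathbb U_{\mathcal T}=\oplus^{c_1}\mathbb U$ and $\mathbb U_{\mathcal H}=\oplus^{c_2}\mathbb U$, this is Theorem 5 with $c=1+c_1+mc_2$. It also gives the general form of the result, [6, Theorem 17], which assumes the RIP on $\oplus^c(\mathbb U\oplus\mathbb U_{\mathcal T}\oplus\mathbb U_{\mathcal H})$ for unspecified $c$ and $\delta$ depending on the two ratios. One may take $\delta=1/2$ and $c=\lceil48(1+c_{\mathcal T})^2/c_{\mathcal H}^2\rceil$.

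Compared with the boosted algorithm of [6], an iteration uses $m$ products with each of $X$ and $X^T$ instead of one. In exchange, it constructs no projectors onto sums of head subspaces.

For AS-IHT itself, Theorem 9 of [6] states a bound with the constants

$$\eta=(1+c_{\mathcal T})(\delta+\sigma),\qquad \rho=(1+c_{\mathcal T})\Big(\frac{\eta_0\rho_0}{\sigma}+\sqrt{1+\delta}\Big),$$

where $\eta_0=q-\delta$ is assumed to be less than $1$, $\sigma=\sqrt{1-\eta_0^2}$, and $\rho_0=(1+c_{\mathcal H})\sqrt{1+\delta}$. The next theorem shows that these constants are not lost.

**Theorem 8.** *Suppose that the hypotheses of Theorem 6 hold with $m=1$.*

*(a) The residuals of AS-IHT satisfy $\|r^{i+1}\|\le q\alpha_1\|r^i\|+\beta\|e\|$.*

*(b) If $\eta<1$, then $\eta_0>0$ and $q\alpha_1\le\eta$. If moreover $c_{\mathcal T}\ge1/2$ and $\eta_0<1$, then $\beta\le\rho$.*

*(c) Whenever $0\le\eta_0<1$, we have $\|r^{i+1}\|\le\eta\|r^i\|+\rho\|e\|$.*

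Part (a) follows from the same lemma as Theorem 6, and the improvement in (b) can be substantial. For $\delta=0.1$ and $c_{\mathcal H}=c_{\mathcal T}=1$, we get $q\alpha_1<0.97$, whereas $\eta=1.4$.

Part (c) is Theorem 9 of [6]; the sign condition on $\eta_0$ is implicit there and explicit in [5, Lemma 10]. When $\eta<1$, iterating (c) gives $\|r^t\|\le\eta^t\|\theta^*\|+\frac{\rho}{1-\eta}\|e\|$, and hence [6, Corollary 15].

## A Proofs for recovery by averaging

### A.1 Convergence of the averaged algorithm

We first compare a head step with an arbitrary step from the model.

**Lemma 9.** *Assume the hypotheses of Theorem 6. Let $p\in\mathbb R^n$ and $g=\mathcal H(X^Tp)$. Then every $r\in\mathcal M(\mathbb U\oplus\mathbb U_{\mathcal T})$ satisfies*

$$\|p-Xg\|^2\le\|p-Xr\|^2+(q^{-2}-1)\|Xr\|^2.$$

*Proof.* Since $g$ is an orthogonal projection of $X^Tp$, we have $\langle p,Xg\rangle=\|g\|^2$. The upper RIP bound for $g$ therefore gives

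$$\|p-Xg\|^2\le\|p\|^2-(1-\delta)\|g\|^2.$$

Choose $V\in\mathbb U\oplus\mathbb U_{\mathcal T}$ containing $r$. By the head guarantee, the AM–GM inequality, and the lower RIP bound for $r$,

$$\begin{aligned}
2\langle p,Xr\rangle=2\langle P_VX^Tp,r\rangle\le\frac{2\|g\|\|r\|}{c_{\mathcal H}}
&\le(1-\delta)\|g\|^2+\frac{\|r\|^2}{c_{\mathcal H}^2(1-\delta)}\\
&\le(1-\delta)\|g\|^2+q^{-2}\|Xr\|^2.
\end{aligned}$$

Adding the two displays yields $\|p-Xg\|^2\le\|p\|^2-2\langle p,Xr\rangle+q^{-2}\|Xr\|^2$, which is the claim. □

Applying the lemma in each round of the inner loop gives the main estimate.

*Proof of Theorem 6.* Fix $i$ and write $r=r^i$, so that $r\in\mathcal M(\mathbb U\oplus\mathbb U_{\mathcal T})$ and $w=Xr+e$. Put

$$u_j=jw-Xs_j,\qquad K=\sqrt{q^{-2}-1}\,\|Xr\|.$$

Round $j$ adds $g=\mathcal H(X^Tp)$ to $s_{j-1}$, where $p=u_{j-1}+w$. Here $p-Xg=u_j$ and $p-Xr=u_{j-1}+e$, so Lemma 9 reads

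$$\|u_j\|^2\le\|u_{j-1}+e\|^2+K^2.$$

Starting from $u_0=0$, induction gives

$$\|u_j\|\le j\|e\|+\sqrt j\,K, \tag{2}$$

because $(j\|e\|+\sqrt{j-1}\,K)^2+K^2\le(j\|e\|+\sqrt j\,K)^2$.

Let $a=\hat\theta^i+s_m/m$. The vector $\theta^*-a$ lies in $\mathcal M\big(\mathbb U\oplus\mathbb U_{\mathcal T}\oplus(\oplus^m\mathbb U_{\mathcal H})\big)$, and its image under $X$ is $u_m/m-e$. The tail guarantee gives $\|a-\mathcal T(a)\|\le c_{\mathcal T}\|a-\theta^*\|$. Hence, by the triangle inequality and the lower RIP bound,

$$\|r^{i+1}\|\le(1+c_{\mathcal T})\|\theta^*-a\|\le\frac{1+c_{\mathcal T}}{\sqrt{1-\delta}}\Big(\frac{\|u_m\|}{m}+\|e\|\Big). \tag{3}$$

By (2), the last parenthesis is at most $K/\sqrt m+2\|e\|$. Substituting $\|Xr\|\le\sqrt{1+\delta}\,\|r\|$ in $K$ completes the proof. □

*Proof of Corollary 7.* The choice of $m$ gives $\alpha_m\le1/2$. Since $r^0=\theta^*$, summing a geometric series yields $\|r^t\|\le2^{-t}\|\theta^*\|+2\beta\|e\|$. The operation counts can be read off Algorithm 1, using $Xs_0=0$. □

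This completes the proof of the main theorem.

### A.2 The constants for AS-IHT

With a single round, it is better to compare the head step with a shortened residual.

*Proof of Theorem 8.* Keep the notation above, with $m=1$.

(a) Apply Lemma 9 with $p=w$ and with $q^2r$ in place of $r$. Since $0<q\le1$,

$$\begin{aligned}
\|u_1\|^2&\le\|(1-q^2)Xr+e\|^2+q^2(1-q^2)\|Xr\|^2\\
&\le(1-q^2)\|Xr\|^2+2(1-q^2)\|Xr\|\|e\|+\|e\|^2\\
&\le\big(\sqrt{1-q^2}\,\|Xr\|+\|e\|\big)^2.
\end{aligned}$$

Thus $\|u_1\|\le qK+\|e\|$. Substituting this in (3) proves (a).

(b) If $\eta<1$, then $\delta+\sigma<1$. It follows that $|\eta_0|\ge1-\sigma>\delta$. As $\eta_0=q-\delta>-\delta$, we get $0<\eta_0\le q$, and so $\sqrt{1-q^2}\le\sigma$. Therefore

$$\frac{q\alpha_1}{1+c_{\mathcal T}}\le\sigma\sqrt{\frac{1+\delta}{1-\delta}}\le\frac{\sigma}{1-\delta}=\sigma+\delta\,\frac{\sigma}{1-\delta}\le\sigma+\delta,$$

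which says that $q\alpha_1\le\eta$.

If also $c_{\mathcal T}\ge1/2$, then $\delta$ and $\sigma$ are less than $2/3$, and $c_{\mathcal H}\ge\eta_0>\sqrt5/3>\sigma$. Hence

$$\frac{2}{\sqrt{1-\delta^2}}<\frac6{\sqrt5}<2+\frac{\sqrt5}3<1+\frac{(1+c_{\mathcal H})\eta_0}{\sigma}.$$

Multiplying by $(1+c_{\mathcal T})\sqrt{1+\delta}$ gives $\beta\le\rho$.

(c) Parts (a) and (b) prove this except in two marginal cases. One is $\eta\ge1$, where the bound does not give convergence. The other is $c_{\mathcal T}<1/2$, where $\mathcal T$ retains at least three quarters of the squared norm of every vector in $\mathbb R^d$. For completeness, we give an argument that covers these cases too. Unlike the proofs above, it follows the outline of [6], with Cauchy–Schwarz in place of their Claim 14.

Let $b=X^Tw$, write $\mathcal H(b)=P_Ub$, choose $V\in\mathbb U\oplus\mathbb U_{\mathcal T}$ containing $r$, and put $W=U+V$. By the RIP, $XP_W$ has operator norm at most $\sqrt{1+\delta}$. The symmetric matrix $P_W(X^TX-I)P_W$ has quadratic form bounded by $\delta$ in absolute value on unit vectors, so its operator norm is at most $\delta$ (cf. [10]). Since $b-r=(X^TX-I)P_Wr+X^Te$, we obtain

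$$\|P_W(b-r)\|\le\varepsilon:=\delta\|r\|+\sqrt{1+\delta}\,\|e\|.$$

Both $U$ and $V$ lie in $W$, so the head guarantee gives

$$\|P_Ur\|\ge c_{\mathcal H}\|P_Vb\|-\varepsilon\ge c_{\mathcal H}(\|r\|-\varepsilon)-\varepsilon=\eta_0\|r\|-\rho_0\|e\|.$$

By Cauchy–Schwarz in the plane, $\sigma\|r-P_Ur\|+\eta_0\|P_Ur\|\le\|r\|$. As $\eta_0\ge0$, these two inequalities imply $\sigma\|r-P_Ur\|\le\sigma^2\|r\|+\eta_0\rho_0\|e\|$. Consequently,

$$\|\theta^*-a\|=\|r-P_Ub\|\le\|r-P_Ur\|+\varepsilon\le\sigma\|r\|+\frac{\eta_0\rho_0}{\sigma}\|e\|+\varepsilon.$$

The first inequality in (3) now gives (c). □
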